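# The price of a fast state learner – computational limits of super learning with competing risks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The state learner of Munch and Gerds selects one hazard model for each competing event and one for censoring by scoring every combination. It satisfies an oracle inequality with leading constant arbitrarily close to one. We determine how much of this guarantee can be kept without the exhaustive search. Suppose that, on a follow-up period of length $\tau$, the total fitted hazard is at most $L$ and the total fitted cumulative hazard is at most $\kappa$. When the number of causes is part of the input, and unless NP = RP, the best leading constant of a polynomial-time selector is $2+\Theta(L\tau)$, with implied constants depending only on $\kappa$. For two causes and censoring, with $M$ learners per library, a constant of order $1+L\tau$ is attained in time nearly linear in $M$. Under the randomized strong exponential time hypothesis, a constant below $c(\kappa,\varepsilon)L\tau$ cannot be attained in time $M^{3-\varepsilon}$. Hence, under this hypothesis, no finite constant is attainable in that time if only cumulative hazards are bounded, as in the original work. Without any complexity assumption, selecting separately from each of $k\ge3$ libraries forces a constant at least of order $k(1+L\tau)$.

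## 1 Introduction

Super learning uses hold-out data to choose among candidate prediction models [van der Laan et al., 2007]. Its main justification is an oracle inequality, which bounds the excess risk of the chosen model by a constant times that of the best candidate, plus a remainder that is logarithmic in the number of candidates [van der Vaart et al., 2006]. For right-censored data, Munch and Gerds [2023] obtain such an inequality by treating censoring as one more observed state. Their state learner takes one library for each cause and one for censoring, and returns the tuple of learners whose state occupation probabilities have the smallest integrated Brier score. Their Corollary 5.2 gives a leading constant arbitrarily close to one.

The tuples form a Cartesian product. With $k$ libraries of size $M$, only $kM$ models are fitted, but $M^k$ scores are computed. Munch and Gerds [2023, Section 9.3] argue that scoring is often cheap compared to fitting, so that the method costs about as much as a separate super learner for each hazard. This is reasonable for the 125 tuples in their application. However, their theory allows the libraries to grow polynomially with the sample size, and registry data can distinguish many causes. We ask whether the same guarantee can be obtained without visiting the whole product.

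Under standard complexity assumptions it cannot, and we determine the size of the loss. Let $L$ bound the total fitted hazard and let $\tau$ be the length of follow-up, and keep a bound on the total fitted cumulative hazard fixed. We construct a selector with leading constant $2+O(L\tau)$ and a remainder of the original order. Its cost is nearly linear in the number of fitted models. We then prove two lower bounds that match it up to the factor in front of $L\tau$. When the number of causes is unbounded, a constant below $2+cL\tau$ is NP-hard to attain. In particular, the threshold tends to exactly $2$ as $L\tau\to0$. When the number $k$ of libraries is fixed, a constant below $cL\tau$ requires essentially $M^k$ operations under the randomized strong exponential time hypothesis. This includes the original case $k=3$. We also show, unconditionally, that separate super learners must lose a factor of order $k(1+L\tau)$ for $k\ge3$.

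Section 2 fixes the notation and Section 3 describes the selector. The results are stated in Section 4, and Section 5 discusses related work and limitations. The upper bound is proved in Appendix A and the lower bounds in Appendix B.

## 2 Notation and framework

We rescale time so that $\tau=1$. Thus $L$ below stands for $L\tau$ on the original scale. An observation consists of covariates $X\sim H$ and a process $\eta(t)\in\{0,\dots,k\}$, $t\in[0,1]$, where $k\geq2$. The process starts in the at-risk state $0$ and jumps at most once. States $1,\dots,k-1$ are the competing events and state $k$ is censoring. Write $Y_j(t)=1\{\eta(t)=j\}$ and $Y=(Y_0,\dots,Y_k)$. For a distribution $P$ of the observation, let

$$F^P(t,x)=\mathbb E_P[Y(t)\mid X=x].$$

For scalar or vector-valued functions we use $\|v\|^2=\int\int_0^1|v(t,x)|^2\,\mathrm dt\,H(\mathrm dx)$, where $|\cdot|$ is the Euclidean norm. The argument $x$ is usually omitted.

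We condition on the training data. Library $\mathcal A_j$, $j=1,\dots,k$, is then a finite collection of fitted hazard functions for the transition to state $j$. Put $\mathcal F=\mathcal A_1\times\dots\times\mathcal A_k$ and $N=\sum_j|\mathcal A_j|$. A tuple $a\in\mathcal F$ specifies hazards $\lambda^a_j$ and cumulative hazards $\Lambda^a_j$, with totals $\lambda^a=\sum_j\lambda_j^a$ and $\Lambda^a=\sum_j\Lambda_j^a$. It predicts

$$F^a_0(t)=e^{-\Lambda^a(t)},\qquad F_j^a(t)=\int_0^te^{-\Lambda^a}\,\mathrm d\Lambda_j^a,\quad j=1,\dots,k. \tag{1}$$

Its excess integrated Brier score is $R(a)=\|F^a-F^P\|^2$ [Munch and Gerds, 2023, Lemma A.1].

For positive rational numbers $L$ and $\kappa$, let $\mathcal C(L,\kappa)$ be the class of problems $(P,\mathcal A_1,\dots,\mathcal A_k)$ such that

$$\lambda^a(t\mid x)\le L,\qquad \Lambda^a(1\mid x)\le\kappa\qquad\text{for all }a,t,x.$$

No condition is placed on $P$. A *selector* is a possibly randomized algorithm that receives the libraries and $n$ independent observations from $P$, and returns a tuple $\hat a\in\mathcal F$. It may depend on $L$ and $\kappa$. It has *leading constant* $K$ on a class of problems if there is a $B<\infty$ such that, for all problems in the class and all $n$,

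$$\mathbb E[R(\hat a)]\le K\min_{a\in\mathcal F}R(a)+B\,\frac{\log(1+|\mathcal F|)}{n}. \tag{2}$$

Exhaustive minimization of the empirical Brier score has leading constant $K$ for every $K>1$, whatever the values of $L$ and $\kappa$ [Munch and Gerds, 2023, Corollary 5.2].

To measure running time, we take the fitted hazards to be rational step functions on a common rational time grid, tabulated at the observed covariates. Follow-up times are read to $O(\log(nN))$ binary digits. Let $\bar n$ be the sum of $n$, $\log N$, the number of grid cells, and the largest bit length of a grid point or tabulated value. Time is counted on a random access machine, and *polynomial time* means polynomial in $N$ and $\bar n$.

## 3 A state learner without exhaustive search

Let $\pi=(\pi_1,\dots,\pi_k)$ consist of one probability vector on each library. Write $\mathbb E_\pi$ for the average over tuples $a$ with independent coordinates $a_j\sim\pi_j$. The ensemble with weights $\pi$ has hazards $\lambda_j^\pi=\mathbb E_\pi\lambda_j^a$. These define $\Lambda_j^\pi$, $\Lambda^\pi$, $F^\pi$ and $R(\pi)$ as above. We identify tuples with point masses, and put

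$$d_x(a,c)^2=\sum_{j=1}^k\int_0^1\{\Lambda_j^a(t\mid x)-\Lambda_j^c(t\mid x)\}^2\,\mathrm dt.$$

The selector works in rounds. A round starts from a tuple $c$ and uses two new batches of $m$ observations, with empirical measures $\mathbb P_m$ and $\mathbb P'_m$. The tuning constant $\epsilon\in(0,1]$ depends only on $L$ and $\kappa$, and is chosen in Appendix A.

**Step 1: a pilot for the at-risk probability.** Find weights $\hat\sigma$ that minimize, to within $1/m$,

$$\sigma\mapsto\mathbb P_m\Big[\int_0^1\big(e^{-\Lambda^\sigma}+Y_0\Lambda^\sigma\big)\,\mathrm dt+\epsilon\,\mathbb E_\sigma d_X(a,c)^2\Big]. \tag{3}$$

Set $\tilde\Lambda=\Lambda^{\hat\sigma}$, $\tilde\lambda=\lambda^{\hat\sigma}$, $\tilde S=e^{-\tilde\Lambda}$ and $\omega=1+\tilde\lambda$.

**Step 2: a linearized Brier score.** Replace the at-risk probability inside the integrals in (1) by the pilot:

$$f_j^\pi(t)=\int_0^t\tilde S\,\mathrm d\Lambda_j^\pi,\quad j\ge1,\qquad f_0^\pi=1-\sum_{j=1}^kf_j^\pi .$$

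Find weights $\hat\pi$ that minimize, to within $1/m$,

$$\pi\mapsto\mathbb P'_m\Big[\int_0^1\omega\Big\{(f_0^\pi-Y_0)^2+\sum_{j=1}^k\mathbb E_\pi(f_j^a-Y_j)^2\Big\}\mathrm dt\Big]. \tag{4}$$

**Step 3: rounding.** Draw $\hat a_j\sim\hat\pi_j$ independently for $j=1,\dots,k$. The tuple $\hat a$ starts the next round.

We begin with an arbitrary tuple and run rounds with $m=2^0,2^1,\dots,2^I$, where $I$ is the largest integer with $2^{I+2}\le n$. The output is $\hat a$ from the last round, and the corresponding $\hat\pi$ is a by-product. For $n<4$ any tuple may be returned.

Both (3) and (4) are convex in the $N$ weights. In (4), each exit state is scored by the average loss of its learners, whereas the at-risk state is scored by the loss of their average. The latter term is the only one that links the libraries. The time weight $\omega$ is what keeps the leading constant linear in $L$.

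## 4 Theoretical results

**Theorem 4.1.** *There are constants $C_1=C_1(\kappa)$ and $B=B(L,\kappa)$ such that, for every problem in $\mathcal C(L,\kappa)$ and every $n$, the procedure of Section 3 satisfies*

$$\mathbb E[R(\hat a)]\le(2+C_1L)\min_aR(a)+B\,\frac{\log(1+|\mathcal F|)}n,$$

$$\mathbb E[R(\hat\pi)]\le(1+C_1L)\min_aR(a)+B\,\frac{\log(1+|\mathcal F|)}n.$$

*For fixed $L$ and $\kappa$, it evaluates $O(Nn^2)$ one-dimensional integrals and runs in time $N\cdot\operatorname{poly}(\bar n)$.*

The proof is in Appendix A. Neither constant depends on the number of causes. The next result shows that both terms of $2+C_1L$ are needed. Here RP is the class of problems solvable in randomized polynomial time with one-sided error.

**Theorem 4.2.** *For every $\kappa$ there is a $c_1=c_1(\kappa)>0$ with the following property. Let $L>0$ and $K<2+c_1L$. Unless NP = RP, no polynomial-time selector has leading constant $K$ on $\mathcal C(L,\kappa)$. This remains true when the size of each library is bounded by a constant depending only on $K$, $L$ and $\kappa$.*

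The proof is in Appendix B.2. An error in the hazard of one cause is charged once in the state of that cause and again in the other states. The second charge can be cancelled by the errors for other causes, but it is hard to find such a cancellation.

Theorem 4.2 lets the number of causes grow. For a fixed number we use the randomized strong exponential time hypothesis (SETH). It asserts that for every $\varepsilon>0$ there is a clause width for which no bounded-error algorithm decides satisfiability of CNF formulas on $v$ variables in time $O(2^{(1-\varepsilon)v})$.

**Theorem 4.3.** *Assume randomized SETH. For every $k\ge2$, $\kappa>0$ and $\varepsilon\in(0,1)$ there is a $c_2=c_2(k,\kappa,\varepsilon)>0$ with the following property. Let $L>0$, $q\geq1$ and $K<c_2L$. No selector running in time $O(M^{k-\varepsilon}\bar n^q)$ has leading constant $K$ on the problems in $\mathcal C(L,\kappa)$ that have $k$ libraries of common size $M$.*

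The proof is in Appendix B.3. The hard problems have $|\mathcal F|$ polynomial in $n$, which is the regime of Corollary 5.3 in Munch and Gerds [2023]. The three theorems immediately give the following.

**Corollary 4.4.** *Fix $\kappa$.*

*(i) Unless NP = RP, the infimum of the leading constants of polynomial-time selectors on $\mathcal C(L,\kappa)$ lies between $2+c_1L$ and $2+C_1L$, for every $L>0$.*

*(ii) Consider two causes and censoring, with $M$ learners per library and no bound on the hazards beyond the cumulative bound $\kappa$. Under randomized SETH, for every $\varepsilon>0$, no selector running in time $M^{3-\varepsilon}\operatorname{poly}(\bar n)$ has a finite leading constant.*

Finally, call a selector *separate* if $\hat a_j$ depends only on $j$, the library $\mathcal A_j$, the data, and a random seed that may be shared by all $j$. Its running time is unrestricted.

**Proposition 4.5.** *Let $k\ge3$. If a separate selector has leading constant $K$ on the problems in $\mathcal C(L,\kappa)$ with $k$ libraries, then*

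$$K\ge1+\frac{k(1+c_1L)}{24}.$$

*This holds already when each library has at most two learners.*

The proof is in Appendix B.4.

In all three lower bounds the covariate space is finite, censoring is conditionally independent, and the true hazards obey the bounds $L$ and $\kappa$. The proofs still apply if the selector is told $P$, or if the remainder in (2) is relaxed to $B\log^q(1+|\mathcal F|)\,n^{-\alpha}$ for any $q,\alpha>0$. They also cover cross-validation with several folds and refitting on the full data, because the hard libraries can be produced by learners that ignore their training data.

## 5 Discussion

### 5.1 Related work

The closest work is Munch and Gerds [2023] and its revision [Munch and Gerds, 2024], both of which search the full product. Westling et al. [2021] alternate between an event library and a censoring library, and do not claim an inequality of the form (2). The discrete Poisson super learner of Pittarello et al. [2026] selects a learner separately for each cause. Proposition 4.5 applies to selectors of that kind, although it concerns the state learner's risk and not the Poisson risk. We know of no earlier computational lower bound for the state learner, and of no earlier selector that satisfies (2) in time polynomial in the number of causes.

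Gaps between polynomial-time and unrestricted estimators are known in sparse regression [Zhang et al., 2014]. In multi-group learning, Okoroafor [2026] shows that exact optimization over pairs can be NP-hard when optimization over each class is easy. Work on fast hypothesis selection, such as Kale et al. [2026], measures time against an explicit list of candidates, which here would have length $|\mathcal F|$.

Several of our tools are borrowed. Criterion (4) is the Q-aggregation criterion [Rigollet, 2012, Dai et al., 2012, Lecué and Rigollet, 2014], restricted to product distributions. Losing a factor two through a convex quadratic relaxation and independent rounding is familiar from scheduling [Skutella, 2001]. Criterion (3) uses a matching loss [Auer et al., 1995]. The combinatorial hardness comes from label cover [Arora et al., 1998, Raz, 1998] and from distributed probabilistically checkable proofs [Abboud et al., 2017, Rubinstein, 2018, Karthik et al., 2019]. What we add is the control of the nonlinear map (1) with the optimal order in $L$, and the hazard constructions of Lemmas B.1 and B.2.

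### 5.2 Limitations

The lower bounds are worst-case statements, and exhaustive search remains the natural choice for a few small libraries. Theorem 4.1 requires bounded fitted hazards. Learners with jumps in the cumulative hazard, such as the Nelson–Aalen estimator, must first be smoothed, and the oracle then refers to the smoothed library. The theorem is stated for a single hold-out sample. Like the original inequality, it concerns the observed state probabilities.

Our lower bounds apply to procedures that return a tuple. For small $L$, the second inequality of Theorem 4.1 shows that an ensemble avoids the factor two. We do not know whether an ensemble can also avoid the term proportional to $L$, and we have not determined the exact coefficient of that term.

## A Proof of the upper bound

Throughout, $C$ denotes constants depending only on $\kappa$, and $C'$ denotes constants depending only on $L$ and $\kappa$. Let $b$ minimize $R$ over $\mathcal F$, and put

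$$r=R(b),\qquad \ell=\log(1+|\mathcal F|),\qquad \mu=\min(L,1),\qquad d(a,c)^2=P[d_X(a,c)^2].$$

We use $\mu(1+L)\le2L$, and $0\le\Lambda^\pi\le\min(L,\kappa)\le C\mu$ for all weights $\pi$.

**Lemma A.1.** *Let $h_i$, $i\in\mathcal I$, be finitely many functions with $|h_i|\le D$ and $P[h_i^2]\le Dv_i$. For $s\in(0,1]$, the variable*

$$Z=\max_i\big(|(\mathbb P_m-P)h_i|-sv_i\big)_+$$

*satisfies $\mathbb E[Z]\le4D\{1+\log(2|\mathcal I|)\}/(sm)$.*

*Proof.* Put $y=sv_i+z$ with $z>0$. By Bernstein's inequality, the probability that $|(\mathbb P_m-P)h_i|>y$ is at most

$$2\exp\Big(-\frac{my^2}{2Dv_i+4Dy/3}\Big)\le2e^{-msz/(4D)}.$$

Take a union bound and integrate over $z$. □

The bound $|(\mathbb P_m-P)h_i|\le sv_i+Z$ holds for all $i$ at once, so it can be averaged with data-dependent weights. The next three lemmas concern a single round. Write $g=\tilde\Lambda-\Lambda^b$.

**Lemma A.2.** *Conditionally on the earlier rounds, $\mathbb E\|g\|^2\le Cr+C\epsilon\,d(b,c)^2+C'\ell/m$.*

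*Proof.* Put $\beta=e^{-\kappa}/2$ and $g_a=\Lambda^a-\Lambda^b$, so that $g=\mathbb E_{\hat\sigma}g_a$. We have

$$e^{-\tilde\Lambda}\ge F_0^b-F_0^b\,g+\beta g^2,\qquad d_X(a,c)^2\ge\tfrac12d_X(a,b)^2-d_X(b,c)^2 .$$

Comparing the values of (3) at $\hat\sigma$ and at $b$ therefore gives

$$\mathbb E_{\hat\sigma\otimes\hat\sigma}\,\mathbb P_m[h_{a,a'}]\le2\epsilon\,\mathbb P_m[d_X(b,c)^2]+1/m, \tag{5}$$

where $a,a'$ are independent draws from $\hat\sigma$ and

$$h_{a,a'}=\int_0^1\{\beta g_ag_{a'}+(Y_0-F_0^b)g_a\}\,\mathrm dt+\frac\epsilon2d_X(a,b)^2 .$$

Since $|g_a|\le\kappa$ and $d_X(a,b)^2\le2\kappa^2$, Lemma A.1 applies with $D=C$ and $v_{a,a'}=\|g_a\|^2+d(a,b)^2$. The coordinates of $a$ are independent, so their variances add, and

$$\mathbb E_{\hat\sigma}\|g_a\|^2\le\|g\|^2+\mathbb E_{\hat\sigma}d(a,b)^2 .$$

Also, by the Cauchy–Schwarz inequality,

$$\mathbb E_{\hat\sigma\otimes\hat\sigma}P[h_{a,a'}]\ge\beta\|g\|^2-\sqrt r\,\|g\|+\frac\epsilon2\mathbb E_{\hat\sigma}d(a,b)^2 .$$

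With $s=\min(\beta,\epsilon)/4$, the left side of (5) is thus at least

$$\tfrac34\beta\|g\|^2-\sqrt r\,\|g\|-Z\ \ge\ \tfrac12\beta\|g\|^2-r/\beta-Z,$$

where $\mathbb E[Z]\le C'\ell/m$. Taking expectations in (5) completes the proof. □

We now fix the outcome of Step 1 and write $\|v\|_\omega=\|\sqrt\omega\,v\|$. Then $\|v\|\le\|v\|_\omega\le\sqrt{1+L}\,\|v\|$.

**Lemma A.3.** *For all tuples $a$ and all weights $\pi$,*

$$d(a,b)\le C\|f^a-f^b\|_\omega, \tag{6}$$

$$\|\Lambda^\pi-\tilde\Lambda\|_\omega\le C\|f_0^\pi-\tilde S\|_\omega, \tag{7}$$

$$\|F^\pi-f^\pi\|_\omega\le C\mu\|\Lambda^\pi-\tilde\Lambda\|_\omega. \tag{8}$$

*Proof.* At every $x$ we have $\tilde\Lambda(1)\le C\mu$, $\tilde\lambda\le\mu\omega$ and $\int_0^1\omega\,\mathrm dt\le1+\kappa$. The Cauchy–Schwarz inequality gives $\int_0^1|v|\,\mathrm d\tilde\Lambda\le C\mu(\int_0^1v^2\omega\,\mathrm dt)^{1/2}$, and hence

$$\Big\|\int_0^{\cdot}|v|\,\mathrm d\tilde\Lambda\Big\|_\omega\le C\mu\|v\|_\omega . \tag{9}$$

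Let $z$ be absolutely continuous with $z(0)=0$, and put $v(t)=\int_0^t\tilde S\,\mathrm dz$. Integration by parts gives

$$z(t)=\frac{v(t)}{\tilde S(t)}-\int_0^t\frac v{\tilde S}\,\mathrm d\tilde\Lambda .$$

By (9) and $\tilde S\ge e^{-\kappa}$, we get $\|z\|_\omega\le C\|v\|_\omega$. Taking $z=\Lambda_j^a-\Lambda_j^b$ and summing the squares over $j$ proves (6). Taking $z=\Lambda^\pi-\tilde\Lambda$, for which $v=\tilde S-f_0^\pi$, proves (7).

Keep the latter $z$. For $j\ge1$ we have $F_j^\pi-f_j^\pi=\int_0^\cdot(e^{-\Lambda^\pi}-\tilde S)\,\mathrm d\Lambda_j^\pi$, and the difference in state $0$ is minus the sum of these. Since $|e^{-\Lambda^\pi}-\tilde S|\le|z|$ and $\mathrm d\Lambda^\pi=\mathrm d\tilde\Lambda+\mathrm dz$,

$$|F^\pi(t)-f^\pi(t)|\le2\int_0^t|z|\,\mathrm d\Lambda^\pi=2\int_0^t|z|\,\mathrm d\tilde\Lambda+z(t)|z(t)| .$$

Now (8) follows from (9) and $|z|\le C\mu$. □

**Lemma A.4.** *Put $T=r+\|g\|^2$. Conditionally on the earlier rounds and on Step 1,*

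$$\begin{aligned}
\mathbb E[R(\hat\pi)]&\le r+CLT+C'\ell/m,\\
\mathbb E[R(\hat a)]&\le2r+CLT+C'\ell/m,\\
\mathbb E[d(\hat a,b)^2]&\le C(1+L)T+C'\ell/m.
\end{aligned}$$

*Proof.* Define

$$Q(\pi)=\|f_0^\pi-F_0^P\|_\omega^2+\sum_{j=1}^k\mathbb E_\pi\|f_j^a-F_j^P\|_\omega^2 .$$

Jensen's inequality gives the first relation below. The second holds because $f_0^a$ is one minus a sum of independent terms:

$$\begin{gathered}
\|f^\pi-F^P\|_\omega^2\le Q(\pi),\\
\mathbb E_\pi\|f^a-F^P\|_\omega^2=Q(\pi)+\sum_{j=1}^k\mathbb E_\pi\|f_j^a-f_j^\pi\|_\omega^2\le2Q(\pi).
\end{gathered} \tag{10}$$

The value of (4) at $\pi$ minus its value at $b$ equals $\mathbb E_{\pi\otimes\pi}\mathbb P'_m[h_{a,a'}]$, where now

$$h_{a,a'}=\int_0^1\omega\Big\{(f_0^a-Y_0)(f_0^{a'}-Y_0)+\sum_{j=1}^k(f_j^a-Y_j)^2-|f^b-Y|^2\Big\}\mathrm dt .$$

The corresponding population difference is $Q(\pi)-Q(b)$. Since $|f^a|\le1+2\kappa$, the expression in braces is at most $C(|f^a-f^b|+|f^{a'}-f^b|)$ in absolute value. As $\int_0^1\omega\,\mathrm dt\le1+\kappa$, Lemma A.1 applies with $D=C$ and

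$$v_{a,a'}=\|f^a-f^b\|_\omega^2+\|f^{a'}-f^b\|_\omega^2 .$$

By (10), $\mathbb E_{\pi\otimes\pi}v_{a,a'}\le8Q(\pi)+4Q(b)$. The choice $s=\mu/16$ gives

$$Q(\hat\pi)-Q(b)\le\tfrac\mu2Q(\hat\pi)+\tfrac\mu4Q(b)+Z+1/m,$$

and so $\mathbb E[Q(\hat\pi)]\le(1+2\mu)Q(b)+C'\ell/m$.

Next, (8) with $\pi=b$ gives

$$Q(b)^{1/2}=\|f^b-F^P\|_\omega\le\sqrt{1+L}\,\big(\sqrt r+C\mu\|g\|\big).$$

Using $(x+\mu y)^2\le(1+\mu)x^2+2\mu y^2$, we obtain $Q(b)\le r+CLT$. Hence

$$\mathbb E[Q(\hat\pi)]\le r+CLT+C'\ell/m. \tag{11}$$

It remains to undo the linearization. We have $\|F_0^P-\tilde S\|_\omega^2\le2(1+L)T$. Thus (7) and (8) give, for all $\pi$,

$$R(\pi)^{1/2}\le(1+C\mu)\|f^\pi-F^P\|_\omega+C\mu\sqrt{(1+L)T}.$$

Squaring as before,

$$R(\pi)\le(1+C\mu)\|f^\pi-F^P\|_\omega^2+CLT .$$

Apply this to $\hat\pi$ and to $\hat a$, and use (10) and (11). This proves the first two claims. For the third, (6) and (10) give $\mathbb E[d(\hat a,b)^2]\le C\{\mathbb E[Q(\hat\pi)]+Q(b)\}$. □

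*Proof of Theorem 4.1.* Since $R\le2$, we may assume $n\ge4$. The rounds use fewer than $2^{I+2}\le n$ observations, and $2^I>n/8$. Let $G_i$ be the unconditional mean of $\|g\|^2$ in the round with $m=2^i$. Lemmas A.2 and A.4 give

$$G_{i+1}\le Cr+C\epsilon(1+L)(r+G_i)+C'\ell\,2^{-i},$$

where $C$ does not depend on $\epsilon$. Choose $\epsilon\in(0,1]$ so that $C\epsilon(1+L)\le1/4$. Since $G_0\le\kappa^2$, induction gives $G_I\le Cr+C'\ell\,2^{-I}$. Lemma A.4 for the last round now proves both inequalities.

For the running time we use the Frank–Wolfe method. Suppose a convex function on a compact convex set has second derivative at most $D$ along every segment parametrized by $[0,1]$. Then $i$ iterations leave an error $O(D/i)$, even if the linear subproblem in iteration $i$ is solved only to accuracy $O(D/i)$ [Jaggi, 2013, Theorem 1]. We may take $D=\kappa^2$ for (3) and $D=2\kappa^2(1+\kappa)$ for (4). Thus $O(m)$ iterations suffice.

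The linear subproblem splits over the libraries. It requires $N$ partial derivatives, each an average of $m$ one-dimensional integrals. Summing over the rounds gives $O(Nn^2)$ integrals. On each grid cell, further split at the follow-up time, the integrands are explicit combinations of polynomials and exponentials with bounded exponents. They can be integrated to accuracy $O(1/(nN))$ in time polynomial in $\bar n$. These errors, and the rounding of the follow-up times, are covered by the tolerance $1/m$. □

## B Proofs of the lower bounds

In each construction, $P$ is generated from latent event and censoring times that are independent given $X$ and have the stated true hazards. These hazards are step functions from a fixed finite collection. An observation, read to the precision of Section 2, can therefore be simulated in polylogarithmic time with total variation error $o(1/n)$. This changes the success probabilities below by $o(1)$, which we ignore.

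### B.1 Two hazard constructions

Here we work at a single covariate value, and norms and inner products are those of $L^2[0,1]$. The first construction makes a shared error more costly than an individual one.

**Lemma B.1.** *For every $\kappa$ there is a $c_1>0$ such that, for every $L$, there are rational step functions $\gamma\geq0$ and $\psi$ and numbers $A>0$ and $\rho\ge1+c_1L$ with the following property. Fix $J\ge1$. For $y\in\{-1,0,1\}^J$, let $F^y$ be the state probabilities when censoring has hazard $\gamma$ and cause $j$ has hazard $\theta(|\psi|+y_j\psi)$. For small $\theta>0$, these hazards obey the bounds $L$ and $\kappa$, and*

$$D(y):=\|F^y-F^0\|^2=A\theta^2\Big\{\sum_jy_j^2+\rho\Big(\sum_jy_j\Big)^2+o(1)\Big\}\qquad\text{as }\theta\to0 .$$

*Proof.* Let $h=\min(1/2,\kappa/L)$ and $\gamma=(L/2)1_{[0,h]}$. Censoring uses at most half of each bound, so the bounds hold for small $\theta$. Put

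$$G(t)=e^{-\int_0^t\gamma},\qquad\Psi(t)=\int_0^t\psi,\qquad w(t)=-\int_0^t\Psi G\gamma,\qquad u=G\Psi-w .$$

Integration by parts shows that $u(t)=\int_0^tG\psi$. Write $\bar y=\sum_jy_j$. Up to a uniform error $O(\theta^2)$, the difference $F^y-F^0$ equals $\theta y_ju$ for cause $j$, $\theta\bar yw$ for censoring, and $-\theta\bar y(u+w)$ for the at-risk state. The expansion follows, with

$$A=\|u\|^2,\qquad\rho=\frac{\|u+w\|^2+\|w\|^2}{\|u\|^2}=1+\frac{2\langle u,w\rangle+2\|w\|^2}{\|u\|^2}.$$

Both $u$ and $w$ are continuous linear functions of $\Psi\in L^2[0,1]$, and primitives of rational step functions are dense in that space. It therefore suffices to find $\Psi\in L^2[0,1]$ with $u\ne0$ and $\rho\ge1+2c_1L$.

Let $q=e^{-Lh/2}$. Take $\Psi$ equal to $1$ on $(0,h)$, to $(q-2)/q$ on $(h,2h)$, and to $(q-1)/q$ on $(2h,1)$. Then $w=G-1$ and $u=1_{(0,h)}-1_{(h,2h)}$. Consequently

$$\|u\|^2=2h,\qquad\langle u,w\rangle=\int_0^h(G-q)\ge\frac{qLh^2}4,\qquad\|w\|^2\ge\frac{(1-q)^2}2,$$

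and

$$\rho-1\ge\frac{qLh}4+\frac{(1-q)^2}{2h}.$$

If $h=1/2$, the first term is at least $e^{-\kappa/2}L/8$. Otherwise $h=\kappa/L$, and the second term equals $(1-e^{-\kappa/2})^2L/(2\kappa)$. Let $2c_1$ be the smaller of these two coefficients of $L$. □

In the second construction, changing all $k$ hazards has a lasting effect, while changing any proper subset has only a brief one.

**Lemma B.2.** *For every $k\ge2$ and $\kappa$ there is a $\delta>0$ with the following property. For every $L\ge2\kappa$ there are rational step hazards $\lambda_j^0,\lambda_j^1$, $j=1,\dots,k$, such that each choice $(\lambda_j^{z_j})_j$, $z\in\{0,1\}^k$, obeys the bounds $L$ and $\kappa$, and the resulting state probabilities satisfy*

$$\|F^z-F^0\|^2\le3\kappa/L\quad\text{if }z\ne(1,\dots,1),\qquad\|F^{(1,\dots,1)}-F^0\|^2\ge\delta .$$

*Proof.* Put $\beta=\kappa/(4k)$, and let $P_d$ be the orthogonal polynomial of degree $d$ for the weight $t(1-t)e^{-k\beta t}$ on $[0,1]$. Define degrees recursively by

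$$d_j=1+\sum_{l<j}(d_l+2)\quad\text{for }j<k,\qquad d_k=\sum_{l<k}(d_l+2).$$

Let $\phi_j$ be a small nonzero multiple of $t(1-t)P_{d_j}(t)$. It has degree $d_j+2$. For a polynomial $V$, the integral $\int_0^1e^{-k\beta t}\phi_jV\,\mathrm dt$ is zero if $\deg V<d_j$ and nonzero if $\deg V=d_j$.

Give the $j$th latent time the survival function $e^{-\beta t}\{1+z_j\phi_j(t)\}$. If the multiples are small enough, all hazards lie in $[\beta/2,2\beta]$. Let $p_i(z)$ be the probability of being in state $i$ at time $1$. Then $p_0(z)=e^{-k\beta}$, and for $i\geq1$,

$$p_i(z)=\int_0^1e^{-k\beta t}\,\{\beta+z_i(\beta\phi_i-\phi_i')\}\prod_{j\ne i}(1+z_j\phi_j)\,\mathrm dt .$$

This is multilinear in $z$. For a nonempty $U\subseteq\{1,\dots,k\}$, let $c_{i,U}$ be the coefficient of $\prod_{j\in U}z_j$. Since $p_0$ is constant, $\sum_{i\geq1}c_{i,U}=0$.

Let $j=\max U$. For $i\ne j$, the coefficient $c_{i,U}$ has the form $\int_0^1e^{-k\beta t}\phi_jV\,\mathrm dt$ with

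$$\deg V=\sum_{l\in U\setminus\{j\}}(d_l+2).$$

If $U$ is a proper subset, this degree is less than $d_j$. Then $c_{i,U}=0$ for $i\ne j$, and also for $i=j$ because the coefficients sum to zero. If $U$ is the full set, the degree equals $d_k$, so $c_{1,U}\ne0$. Hence

$$p(z)=p(0)+v\prod_{j=1}^kz_j$$

for a nonzero vector $v$ depending only on $k$ and $\kappa$.

Put $h=\kappa/L\le1/2$. Replace each hazard $\lambda(t)$ by $h^{-1}\lambda(t/h)$ on $[0,h]$ and by zero afterwards. The total hazard is now at most $L/2$, the total cumulative hazard is at most $\kappa/2$, and $F^z(t)=p(z)$ for $t\ge h$. Two probability vectors have squared distance at most $2$. So $\|F^z-F^0\|^2\le2h$ unless $z=(1,\dots,1)$, in which case it is at least $|v|^2/2$. A sufficiently close uniform approximation by nonnegative rational step functions proves the lemma with $\delta=|v|^2/4$. □

### B.2 An unbounded number of causes

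A label cover instance consists of a bipartite graph with edge set $E$ and a map $p_e:\{1,\dots,M\}\to\{1,\dots,M\}$ for each edge. A labelling $a$ of the vertices satisfies $e=(u,v)$ if $p_e(a_u)=a_v$. For every $\zeta>0$ there is an $M$ for which it is NP-hard to distinguish instances where some labelling satisfies all edges from instances where no labelling satisfies more than a fraction $\zeta$ [Arora et al., 1998, Raz, 1998].

*Proof of Theorem 4.2.* Suppose a polynomial-time selector has leading constant $K<2+c_1L$. We may assume $K\ge1$. Use Lemma B.1 with $J=2$, and put

$$D_+=D(1,-1),\qquad D_-=D(1,0)+D(0,-1).$$

As $\theta\to0$ we have $D_-/D_+\to1+\rho>K$. Fix a small rational $\theta$ and a $\zeta>0$ such that $KD_+\le(1-3\zeta)D_-$. Take $M$ from the hardness statement for this $\zeta$.

Given an instance, introduce one cause for each vertex, with one learner for each label. Let $X$ be uniform on $E\times\{1,\dots,M\}$. At $x=(e,i)$ with $e=(u,v)$, all causes other than $u$ and $v$ have hazard zero, both under $P$ and for every learner. Under $P$, causes $u$ and $v$ have hazard $\theta|\psi|$ and censoring has hazard $\gamma$. The censoring library contains only $\gamma$. The learners with labels $a_u$ and $a_v$ predict, respectively,

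$$\theta\big(|\psi|+1\{p_e(a_u)=i\}\psi\big)\qquad\text{and}\qquad\theta\big(|\psi|-1\{a_v=i\}\psi\big).$$

This problem belongs to $\mathcal C(L,\kappa)$. Summed over $i$, a satisfied edge contributes $D_+$ to the squared error and a violated edge contributes $D_-$. If $V(a)$ is the fraction of violated edges, then

$$R(a)=\frac{\{1-V(a)\}D_++V(a)D_-}M .$$

Since $\log(1+|\mathcal F|)=O(k)$, we can choose $n=O(k)$ so that the remainder in (2) is at most $\zeta D_-/M$. Simulate $n$ observations and run the selector. If all edges can be satisfied, (2) gives

$$D_-\,\mathbb E[V(\hat a)]\le KD_++\zeta D_-\le(1-2\zeta)D_- .$$

Thus $\hat a$ satisfies more than a fraction $\zeta$ of the edges with probability at least $\zeta$. This event can be checked in polynomial time, and it is impossible for instances of the other kind. A constant number of repetitions gives NP = RP. □

### B.3 A fixed number of causes

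We use two published results. The first follows from the reduction of Williams [2005] and the sparsification lemma of Impagliazzo et al. [2001]; see also Karthik et al. [2019].

*Disjoint sets.* Assume randomized SETH. For $k\ge2$ and $\varepsilon'>0$ there is a $c_0$ such that no bounded-error algorithm solves the following problem in time $O(M^{k-\varepsilon'})$. Given $k$ lists of $M$ subsets of a universe of size $d=\lceil c_0\log M\rceil$, decide whether one can choose a set from each list so that the $k$ sets have empty intersection.

The second is Theorem 6.1 of Karthik et al. [2019].

*A protocol with short messages.* For all positive integers $k\geq2$ and $\alpha$ there are an integer $s=s(k,\alpha)$ and a protocol of the following form. Each of $k$ players holds a subset of a universe of size $d$, and a referee holds at most $d/\alpha$ bits of advice. All see $O(\log d)$ shared random bits. Each player sends $s$ bits to the referee, who accepts or rejects. All computations take time polynomial in $d$. If the sets have empty intersection, some advice makes the referee accept with probability one. Otherwise, the referee rejects with probability at least $1/2$ for every advice.

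*Proof of Theorem 4.3.* Take $c_0$ for $\varepsilon'=\varepsilon/3$. Choose $\alpha$ so that there are $O(M^{\varepsilon/4})$ advice strings, and let $s=s(k,\alpha)$. With $\delta$ from Lemma B.2, put

$$\Delta=\delta\,2^{-ks-1},\qquad c_2=\min\Big\{\frac\Delta{12\kappa},\frac1{2\kappa}\Big\}.$$

These numbers do not depend on $L$. No selector has a leading constant below one, as is seen by taking every tuple to give the same incorrect prediction and letting $n\to\infty$. We may therefore assume $L\ge2\kappa$. Suppose a selector as in the theorem exists.

Given $k$ lists of sets and an advice string, construct a problem as follows. Let $X=(\xi,\sigma_1,\dots,\sigma_k)$ be uniform, where $\xi$ ranges over the shared random bits and each $\sigma_j$ ranges over $\{0,1\}^s$. The covariate space has size polylogarithmic in $M$. The true hazards are $\lambda_1^0,\dots,\lambda_k^0$ at every $x$.

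Library $j$ has one learner for each set in list $j$. This learner predicts $\lambda_j^1$ at $x$ if both of the following hold, and predicts $\lambda_j^0$ otherwise:

- Player $j$, holding that set and seeing $\xi$, sends $\sigma_j$.
- The referee, holding the advice and seeing $\xi$, rejects $(\sigma_1,\dots,\sigma_k)$.

The problem belongs to $\mathcal C(L,\kappa)$. For any tuple, the probability under $H$ that all $k$ learners predict $\lambda_j^1$ is $2^{-ks}$ times the rejection probability for the corresponding sets. By Lemma B.2, every tuple with nonempty intersection has $R(a)\ge\Delta$. If some tuple has empty intersection, then for a suitable advice string $\min_aR(a)\le3\kappa/L$.

Run the selector on $n=\lceil M^{\varepsilon/(4q)}\rceil$ simulated observations. For that advice string and large $M$, (2) gives

$$\mathbb E[R(\hat a)]\le\frac{3\kappa K}L+O\Big(\frac{\log M}n\Big)\le\frac\Delta3 .$$

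By Markov's inequality, the selected sets have empty intersection with probability at least $2/3$.

We run this procedure for every advice string and check each output directly. The grid and bit lengths do not depend on $M$, so $\bar n=O(n)$. Up to logarithmic factors, the total time is

$$M^{\varepsilon/4}\big(Mn+M^{k-\varepsilon}n^q\big)=O(M^{k-\varepsilon/2}).$$

This solves the disjoint sets problem in time $O(M^{k-\varepsilon/3})$, a contradiction. □

### B.4 Separate selection

*Proof of Proposition 4.5.* Use Lemma B.1 with $J=2\lfloor(k-1)/2\rfloor\ge k/2$. Split $J$ causes into two groups of equal size. If a cause remains, give it hazard zero. That cause and censoring have libraries containing only the true hazard. Let $X$ be uniform on $\{1,2,3\}$, and let $P$ correspond to $y=0$ at every $x$.

Choose $\xi$ and $\xi'$ independently and uniformly from $\{1,2,3\}$. Each cause in the first group has the two learners $y_j(x)=1\{x=i\}$, $i\ne\xi$. Each cause in the second group has the two learners $y_j(x)=-1\{x=i\}$, $i\ne\xi'$. For a tuple $a$, let $\nu$ and $\nu'$ be the probability vectors of the indices $i$ used in the two groups. Lemma B.1 gives

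$$R(a)=\frac{A\theta^2}3\Big\{J+\frac{\rho J^2}4|\nu-\nu'|^2+o(1)\Big\}.$$

Some index is available to both groups, so $\min_aR(a)=A\theta^2\{J+o(1)\}/3$.

The distribution of the data does not depend on $(\xi,\xi')$. Condition on the data and the random seed. For a separate selector, $\nu$ is then a function of $\xi$ and $\nu'$ is a function of $\xi'$, so they are independent. Let $\bar\nu$ be the mean of $\nu$. The vector $\nu$ has coordinate $\xi$ equal to zero, and the coordinates of $\nu-\bar\nu$ sum to zero. Hence $|\nu-\bar\nu|^2\ge\frac32\bar\nu_\xi^2$, and

$$\mathbb E|\nu-\bar\nu|^2\ge\frac12\sum_{i=1}^3\bar\nu_i^2\ge\frac16 .$$

The same holds for $\nu'$, so $\mathbb E|\nu-\nu'|^2\ge1/3$. Average (2) over $(\xi,\xi')$, let $n\to\infty$, and then let $\theta\to0$. This gives

$$K\ge1+\frac{\rho J}{12}\ge1+\frac{k(1+c_1L)}{24}.\qquad\square$$
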